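# A Margin Proof of Rank Invariance in Model Predictive Task Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Model Predictive Task Sampling (MPTS) selects difficult tasks using risks observed before the latest model update. Its main theorem states that a small stochastic gradient step preserves the difficulty ranking of $K$ tasks with probability at least $1-\xi$. The existing argument combines a truncated Taylor expansion, a Chernoff bound and a union bound. We replace it with the triangle inequality. Under the same step size condition, every risk moves by less than half of the smallest gap, so the ranking survives every realization of the noise.

One qualification is unavoidable. The theorem's gradient bound must control the whole step, as its authors assume elsewhere, or the risks must be linearized, as they are in the original proof. Our argument covers both cases, and a counterexample shows that the printed statement is false without such a qualification. We also give a short proof of a corrected form of the accompanying convergence theorem.

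## 1 Introduction

Robust adaptation methods devote much of their training to the tasks on which the learner performs worst. Finding those tasks is costly, because each candidate needs a forward pass or a set of rollouts. MPTS, due to Wang et al. [1], avoids this cost by predicting task difficulty from the optimization history. Later work has refined both its acquisition rule [2] and its predictor [3].

Such predictions lag one update behind the learner, so they help only if the update leaves the ranking largely intact. Theorem 1 of [1], which we call the *ranking theorem*, provides this guarantee. The only proof we know of is the one in [1, Appendix D.3].

### 1.1 Step length to control the task ranking

The learning rate in the ranking theorem is bounded in terms of the norm of the *stochastic* gradient. The bound therefore limits the length of the step actually taken, noise included, and there is no tail event to estimate.

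It remains to compare that length with the gaps between tasks. This is the margin argument familiar from certified robustness [4, 5], and we claim no novelty for the inequality itself. Our contribution is to show that it replaces the entire proof, and to determine which readings of the theorem are true. The new proof has three benefits:

1. It applies to exact risks and discards no remainder.
2. It needs no assumption on the noise.
3. It allows a larger learning rate and has zero failure probability.

### 1.2 Adaptation risk and rank preservation

Let $\ell(\tau;\theta)$ be the adaptation risk of a task $\tau\in\mathcal T$, differentiable in $\theta$ on an open set $\Theta\subseteq\mathbb R^d$ that contains the iterates. Fix $K\ge2$ tasks and write $\ell_i=\ell(\tau_i;\cdot)$. Given a stochastic gradient $\tilde g_t$ and a learning rate $\eta_t>0$, set

$$
\theta_{t+1}=\theta_t-\eta_t\tilde g_t,\qquad M_t=\|\tilde g_t\|,\qquad \delta_t=\min_{i\ne j}|\ell_i(\theta_t)-\ell_j(\theta_t)|.
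$$

As in [1], we assume $\delta_t>0$. Norms are Euclidean, and one-step probabilities are taken with $\theta_t$ and the tasks fixed.

**Definition 1 (Rank Preservation).** The updated risk $\ell_i^+$ is either the *exact* risk $\ell_i(\theta_{t+1})$ or the *linearized* risk $\ell_i(\theta_t)-\eta_t\nabla\ell_i(\theta_t)^\top\tilde g_t$. The ranking is *preserved* if $\ell_i(\theta_t)>\ell_j(\theta_t)$ implies $\ell_i^+>\ell_j^+$ for all $i,j$.

The ranking theorem assumes a Lipschitz constant $\beta_1$, a gradient bound $G_t$ and a noise level $\sigma$ (Assumptions 1–3 in Section 4). For $\xi\in(0,1)$, it asserts that the exact ranking is preserved with probability at least $1-\xi$ whenever

$$
\eta_t\le\frac{\delta_t}{2G_tM_t+\sqrt{8\sigma^2G_t^2\ln\frac{K(K-1)}{2\xi}}}
=\frac{\delta_t}{2G_t(M_t+\sigma s)},
\qquad s:=\sqrt{2\ln\tfrac{K(K-1)}{2\xi}}>0. \tag{1}
$$

## 2 Results

This section presents the argument and its scope. Formal statements follow in Section 4, and complete proofs are in the Supplementary Information.

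### 2.1 One inequality gives the ranking guarantee

Condition (1) implies $2G_tM_t\eta_t<\delta_t$. The step has length $\eta_tM_t$, so a risk whose slope along the step is at most $G_t$ changes by at most $G_tM_t\eta_t$. If task $i$ is harder than task $j$ before the step, then

$$
\ell_i^+-\ell_j^+\ \ge\ \delta_t-2G_tM_t\eta_t\ >\ 0 .
$$

This is the whole argument for Theorem 1.

### 2.2 The gradient bound must reach beyond the starting point

As printed, Assumption 2 bounds the gradient only at $\theta_t$. The original proof bridges the step by dropping the Taylor remainder, so its conclusion concerns linearized risks. In [1, Appendix E], the same $G_t$ serves as a Lipschitz constant between $\theta_t$ and $\theta_{t+1}$. Theorem 1 covers both conventions.

The original proof also departs from the statement in its use of $M_t$. The Chernoff step treats $M_t$ as a nonrandom bound on the norm of the *mean* gradient. Table 1 settles all the resulting readings.

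**Table 1. Status of the ranking theorem under condition (1).**

| Updated risks | Range of the bound $G_t$ | $M_t=\lVert\tilde g_t\rVert$, as stated in [1] | Nonrandom $\eta_t$ and $M_t\ge\lVert\mathbb E\tilde g_t\rVert$ |
|---|---|---|---|
| Exact | The whole step | **Always preserved** (Theorem 1) | False (Proposition 2) |
| Linearized | $\theta_t$ only | **Always preserved** (Theorem 1) | True, with probability at least $1-2\xi/K$ (Proposition 2) |
| Exact | $\theta_t$ only | False (Proposition 1) | False (Proposition 1) |

The two propositions only delimit the statement. The proof of Theorem 1 uses neither.

### 2.3 Convergence needs no count of rank flips

Theorem 2 of [1] states that the gradient tends to zero when the misranking error is at most a fixed fraction of the true gradient. Its proof expands a fixed objective, neglects the remainder and treats the objective as bounded below. Once these hypotheses are made explicit, a short deterministic argument suffices (Theorem 2 below). Some added regularity is necessary, since the conclusion can fail under the printed assumptions alone.

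## 3 Discussion

Under condition (1), rank invariance is a deterministic consequence of taking a short step. The proof never uses the direction of the update, so it applies equally to biased, heavy-tailed or preconditioned updates. The number of tasks enters only through the smallest gap $\delta_t$.

That gap can be tiny in a large candidate pool, a limitation shared with the original theorem. Neither result addresses the accuracy of the learned risk predictor, which is studied in [3].

## 4 Methods

### 4.1 Rank Invariance from a Margin

The three assumptions of the ranking theorem are as follows.

**Assumption 1 (Lipschitz Continuity).** The risk $\ell(\tau;\theta)$ is $\beta_1$-Lipschitz in $\theta$ and $\beta_2$-Lipschitz in the task identifier $\tau$.

**Assumption 2 (Bounded Sample Gradient).** We have $\sup_\tau\|\nabla_\theta\ell(\tau;\theta_t)\|<G_t$, and some constant $G$ bounds these gradient norms uniformly in $t$.

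**Assumption 3 (Sub-Gaussian Stochastic Gradient).** Put $g_t=\mathbb E\tilde g_t$ and $\epsilon=\tilde g_t-g_t$. For some $\sigma>0$, we have $\mathbb E\|\epsilon\|^2\le\sigma^2$ and $\mathbb E e^{v^\top\epsilon}\le e^{\sigma^2\|v\|^2/2}$ for all $v\in\mathbb R^d$.

**Theorem 1 (Surely Invariant Task Difficulties).** *Suppose that (1) holds, or more generally that $2G_tM_t\eta_t<\delta_t$. Then the ranking is preserved for every realization of $\tilde g_t$ in each of the following cases:*

- *(a) the risks are exact, Assumption 1 holds and $G_t\ge\beta_1$;*
- *(b) the risks are exact and $\|\nabla\ell_i\|\le G_t$ on the segment $[\theta_t,\theta_{t+1}]$ for all $i$;*
- *(c) the risks are linearized and Assumption 2 holds.*

*In particular, it is preserved with probability at least $1-\xi$.*

Case (a) excludes no learning problem allowed in [1], because Assumption 1 makes every $G_t>\beta_1$ admissible in Assumption 2. It only specifies which admissible constant may be inserted into (1).

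### 4.2 Scope of the Guarantee

**Smaller constants.** The requirement $G_t\ge\beta_1$ in case (a) is the best possible.

**Proposition 1 (Failure of a Pointwise Gradient Bound).** *For any $0<G_t<\beta_1$ and $\xi\in(0,1)$, there is a smooth problem satisfying Assumptions 1–3 with these constants, in which a step obeying (1) reverses the exact ranking of two tasks with probability one.*

Thus the printed ranking theorem holds for all problems with given constants $G_t$ and $\beta_1$ **if and only if** $G_t\ge\beta_1$.

**Learning rates fixed in advance.** The next result recovers the estimate derived in the probabilistic part of the original proof, with a smaller failure probability when $K>2$.

**Proposition 2 (Mean-Gradient Variant).** *Let Assumptions 1–3 hold. Let $\eta_t$ be nonrandom and satisfy (1) with $M_t$ replaced by $\|g_t\|$ or any larger constant.*

- *(i) The linearized ranking is preserved with probability at least $1-2\xi/K\ge1-\xi$.*
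- *(ii) The exact ranking can change with probability greater than $\xi$, even if $G_t\ge\beta_1$.*

### 4.3 Convergence under a Relative Gradient Error

Following [1], write $\tilde g_t=\bar g_t+\Delta g_t$. Here $\bar g_t$ is the gradient of the average risk over the $\mathcal B$ hardest candidates, and $\Delta g_t$ is the error caused by misranking.

**Theorem 2 (Pathwise Convergence).** *Suppose that $\bar g_t=\nabla F(\theta_t)$ for a function $F:\mathbb R^d\to\mathbb R$ that is bounded below and has an $L$-Lipschitz gradient. Suppose that $\eta_t\to0$, that $\sum_t\eta_t=\infty$, and that $\|\Delta g_t\|\le c\|\bar g_t\|$ for some $c\in(0,1)$ and all $t\ge T$. Then $\|\tilde g_t\|\to0$ for every realization. Under Assumption 2, also $\mathbb E\|\tilde g_t\|\to0$.*

The hypotheses on $F$ are additions to the printed statement of [1, Theorem 2]. For a fixed candidate pool with steps as in Theorem 1(a) or (b), the hardest $\mathcal B$ tasks never change, and $F$ is their average risk. It inherits the required properties whenever the individual risks have them. We make no convergence claim for pools resampled at each iteration.

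---

# Supplementary Information

## A Research Background

**Margins and Lipschitz constants.** Hein and Andriushchenko [4] and Tsuzuku et al. [5] certify a classifier's decision by comparing a score gap with a Lipschitz constant times the size of a perturbation. Grover et al. [6] apply the same comparison to top-$m$ sets. We apply it to a perturbation of the model parameters.

**Risk drift in MPTS.** The closest estimates occur in [1] itself. The second step of the original proof obtains the margin condition to first order, before the argument turns to concentration. Appendix E of that paper notes that a flipped pair has gap at most $2G_t\|\theta_{t+1}-\theta_t\|$, and uses this to count flips. Neither passage observes that (1) already excludes every flip. Wen et al. [3] use the Lipschitz drift bound to control prediction error.

**Noise and convergence.** Proposition 2(ii) rests on the known difference between sub-Gaussian projections and a sub-Gaussian norm [7]. Theorem 2 is a form of the classical convergence result for gradient methods with errors [8]. The proofs below invoke none of these results.

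## B Proof of Rank Invariance

*Proof of Theorem 1.* Since $G_t\sigma s>0$, condition (1) implies $2G_tM_t\eta_t<\delta_t$. For each $i$,

$$
|\ell_i^+-\ell_i(\theta_t)|\le G_t\|\theta_{t+1}-\theta_t\|=G_tM_t\eta_t .
$$

This is Assumption 1 in case (a), the mean value theorem in case (b), and Cauchy–Schwarz in case (c). Hence $\ell_i(\theta_t)>\ell_j(\theta_t)$ gives

$$
\ell_i^+-\ell_j^+\ \ge\ \ell_i(\theta_t)-\ell_j(\theta_t)-2G_tM_t\eta_t\ \ge\ \delta_t-2G_tM_t\eta_t\ >\ 0.\qquad\blacksquare
$$

**Remark (Small Remainders).** Under (1), case (c) leaves every linearized gap at least $2G_t\sigma s\eta_t$. So the pointwise Assumption 2 also preserves the *exact* ranking whenever each Taylor remainder is smaller than $G_t\sigma s\eta_t$ in absolute value. This quantifies when the approximation made in [1] is harmless.

## C Scope Analysis

### C.1 A Pointwise Gradient Bound

*Proof of Proposition 1.* Choose $0<m<\min(G_t,\beta_1-G_t)$ and put $b=\beta_1-m>G_t$. Choose $r$ with $1/b<r<1/G_t$. Since $br>1$, there is a smooth function $\varphi$ supported in $(-r,0)$ with $0\le\varphi\le b$ and $\int\varphi>1$. For $\tau\in[-1,1]$ and $\theta\in\mathbb R$, define

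$$
\ell(\tau;\theta)=m\theta+\tau h(\theta),\qquad h(\theta)=1+\int_0^\theta\varphi(u)\,du .
$$

Assumption 1 holds because $|\partial_\theta\ell|\le m+b=\beta_1$ and $h$ is bounded. At $\theta_t=0$, every task has gradient $m<G_t$, which gives Assumption 2. Every minibatch therefore yields $\tilde g_t=m$, so Assumption 3 holds for all $\sigma>0$.

Take $\tau_1=1$, $\tau_2=-1$ and $\eta_t=r/m$. Then $2G_tM_t\eta_t=2G_tr<2=\delta_t$, so (1) holds for small enough $\sigma$. The update gives $\theta_{t+1}=-r$. The difference $\ell_1-\ell_2=2h$ changes from $2$ to $2(1-\int\varphi)<0$. $\blacksquare$

### C.2 The Mean-Gradient Variant

*Proof of Proposition 2(i).* Number the tasks in decreasing order of risk at $\theta_t$. By transitivity, only the $K-1$ adjacent pairs need checking. For one such pair put $v=\nabla\ell_i(\theta_t)-\nabla\ell_{i+1}(\theta_t)$, so that $\|v\|\le2G_t$. By (1),

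$$
\ell_i^+-\ell_{i+1}^+\ \ge\ \delta_t-2G_t\|g_t\|\eta_t-\eta_tv^\top\epsilon\ \ge\ \eta_t\,(2G_t\sigma s-v^\top\epsilon).
$$

Markov's inequality applied to $e^{\lambda v^\top\epsilon}$, with $\lambda=s/(2G_t\sigma)$, gives

$$
\mathbb P(v^\top\epsilon\ge2G_t\sigma s)\le e^{-s^2}e^{s^2/2}=\frac{2\xi}{K(K-1)} .
$$

Summing over the adjacent pairs bounds the failure probability by $2\xi/K$. $\blacksquare$

*Proof of Proposition 2(ii).* For $\tau\in[-1,1]$ and $\theta\in\mathbb R^d$, let

$$
\ell(\tau;\theta)=\tau\left(2e^{-\|\theta\|^2/2}-1\right).
$$

Its gradient has norm at most $2e^{-1/2}<2$, so Assumptions 1 and 2 hold with $G_t=\beta_1=2$ and $\beta_2=1$. Take the two tasks $\tau=\pm1$, with $\theta_t=0$, $g_t=0$, $\sigma=1$ and $\xi=10^{-3}$.

Put $R=(2\xi)^{-1/2}$. With probability $2\xi$, draw $\epsilon$ uniformly from $\{\pm Re_1,\dots,\pm Re_d\}$, where the $e_k$ are the coordinate vectors. Otherwise set $\epsilon=0$. Then $\mathbb E\epsilon=0$ and $\mathbb E\|\epsilon\|^2=1$. Comparing power series term by term gives

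$$
\mathbb Ee^{v^\top\epsilon}=1+\frac{2\xi}{d}\sum_{k=1}^d\bigl(\cosh(Rv_k)-1\bigr)\le1+\frac{2\xi}{d}\bigl(\cosh(R\|v\|)-1\bigr).
$$

The ratio $(\cosh(Rx)-1)/(e^{x^2/2}-1)$ is bounded on $(0,\infty)$, since it is continuous with finite limits at both ends. Hence Assumption 3 holds for large $d$.

Here $\delta_t=2$, so (1) permits $\eta_t=1/(2s)$. As $s<4$ and $R>22$, a nonzero $\epsilon$ gives $\|\theta_{t+1}\|>2$. The factor $2e^{-\|\theta_{t+1}\|^2/2}-1$ is then negative, so the ranking reverses with probability $2\xi>\xi$. $\blacksquare$

## D Convergence Analysis

*Proof of Theorem 2.* Fix a realization, and put $a_t=\|\bar g_t\|$ and $u_t=\theta_{t+1}-\theta_t$. For $t\ge T$, we have $\|u_t\|\le2\eta_ta_t$ and $\bar g_t^\top u_t\le-(1-c)\eta_ta_t^2$. Since $\nabla F$ is $L$-Lipschitz,

$$
F(\theta_{t+1})\le F(\theta_t)+\bar g_t^\top u_t+\tfrac L2\|u_t\|^2\le F(\theta_t)-(1-c-2L\eta_t)\,\eta_ta_t^2 .
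$$

Because $\eta_t\to0$ and $F$ is bounded below, summation gives $\sum_t\eta_ta_t^2<\infty$. Moreover $|a_{t+1}-a_t|\le L\|u_t\|\le2L\eta_ta_t$, so

$$
|a_{t+1}^2-a_t^2|\le4L(1+L\eta_t)\,\eta_ta_t^2 .
$$

The right side is summable, so $a_t^2$ converges. Its limit is zero, since $\sum_t\eta_t=\infty$ while $\sum_t\eta_ta_t^2<\infty$. Thus $\|\tilde g_t\|\le2a_t\to0$.

Under Assumption 2 we have $a_t\le G$, because $\bar g_t$ is an average of task gradients. Bounded convergence then gives $\mathbb E\|\tilde g_t\|\to0$. $\blacksquare$

**Remark (Need for Added Regularity).** Fix any schedule with $\eta_t\to0$ and $\sum_t\eta_t=\infty$, such as those proposed in [1]. Put $\theta_t=\sum_{k<t}\eta_k$ and define

$$
f(\theta)=-\frac{\eta_t}{2\pi}\sin\frac{2\pi(\theta-\theta_t)}{\eta_t}\quad\text{on }[\theta_t,\theta_{t+1}],
$$

using the first piece also for $\theta<0$. This function is bounded, continuously differentiable and $1$-Lipschitz, with $f'(\theta_t)=-1$ for all $t$.

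Let $\ell(\tau;\theta)=\tau+f(\theta)$, with a fixed pool drawn independently and uniformly from $[0,1]$. Assumptions 1–3 hold. So does the anti-concentration Assumption 4 of [1], since $\mathbb P(|\ell_i-\ell_j|\le x)\le2x$. The gap $\delta_t$ is constant, so (1) holds for all large $t$, and $\Delta g_t=0$. Yet the iterates are exactly the points $\theta_t$, and $\|\tilde g_t\|=1$ for every $t$.
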